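# Metastability and a Critical Replay Buffer Size in Deterministic Actor-Critic Learning for Extended Mean Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deterministic actor-critic algorithm of Cheng, Guo, Pham and Zhang differentiates its critic with respect to the law of the controls. By default it explores with independent action noise, which hardly moves that law from one episode to the next. We ask how long the algorithm takes to learn this derivative from $M$ agents and a replay buffer of $L$ episodes.

For linear parameterizations and general smooth models, every nondegenerate policy, optimal or not, is metastable. With suitable initial critics, the algorithm stays near it for at least order $M$ episodes if $L\le c\sqrt M$, and for at least order $\sqrt M$ episodes whatever $L$ is. For fixed $L$, almost every small perturbation of an exact solution also persists for order $M$ episodes.

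These orders are optimal. In a price-impact model we find an explicit critical buffer size, proportional to $\sqrt M$. Below it, the policy drifts from the Nash equilibrium to the social optimum in order $M$ episodes. Above it, the policy jumps after order $\sqrt M$ episodes, at the blow-up time of a delay equation.

## 1 Introduction

**Deterministic policies for extended MFC.** In extended mean field control (MFC), a planner steers a population whose dynamics and rewards depend on the joint law $\Gamma$ of states and actions. Cheng, Guo, Pham and Zhang [1] express the policy gradient through two derivatives of a local advantage rate $q(t,x,a,\Gamma)$, one in the agent's own action and one in $\Gamma$. Their algorithm, CT-DDPG, learns $q$ by temporal differences (TD) from a replay buffer of $M$-agent episodes.

**Exploration and the measure derivative.** The martingale characterization [1, Theorem 3.2] tests the critic against all nearby policies. The default implementation instead adds independent noise to the agents' actions. For large $M$, all episodes of a given policy then produce nearly the same flow of laws. The actor thus differentiates the critic in a variable that the data hardly vary.

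Section 5.2 of [1] notes that the noise leaves the mean control unchanged, and reports a slight slowdown at $M=50$. Two sources of variation remain: fluctuations of size $M^{-1/2}$, and the older policies in the buffer. *How many episodes do they need to teach the critic the measure derivative?*

**Our work.** We study the stochastic $M$-agent algorithm with a constant step size and linear parameterizations.

We first prove a metastability estimate for recursions whose memory may grow with $M$ (Theorem 2.1), and compute the speed of the remaining motion (Theorem 2.2). For CT-DDPG, it follows that every nondegenerate policy can trap the algorithm (Theorem 3.2). Even near an exact solution, errors are not corrected on any time scale $o(M)$ when $L$ is fixed (Theorem 3.3). The missing derivative enters the critic at a rate proportional to $\sigma^2/M$, where $\sigma$ is the exploration scale (Theorem 3.4).

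We then solve a one-period price-impact model, starting from zero weights (Theorem 4.1). With step size $\eta$ and impact coefficient $\lambda$, the learning time drops from order $M$ to order $\sqrt M$ at
$$L=\frac{\sqrt{3M}}{\eta\lambda\sigma}.$$
We obtain the exact asymptotics on both sides. The results for general models are local, and we make no claim about the deep networks used in [1].

**Earlier work.** Policy gradient methods with guarantees for MFC vary the population law by design. They perturb a parameter shared by all agents [2, 3], or the law itself [4, 5]. In [6, 7], a ratio of learning rates selects either the Nash equilibrium or the social optimum. The proof in [7] assumes that the actor-critic dynamics have a unique stable equilibrium, whereas here the rest points form a manifold.

It is classical that learning can stall when feedback stops producing informative data [8, 9]; see [10] for a recent instance in pricing. The idea of escaping a self-confirming Nash outcome through self-generated experimentation appears in [11]. There the escape is a rare event. Here the abrupt escape occurs with probability tending to one, at a deterministic rescaled time, once a threshold is crossed.

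We take the separation of normal and tangential motion from the theory of noisy dynamics near a manifold [12, 13], which does not treat a diverging memory. Liu and Zou [14] model replay by an ODE containing the squared product of window length and speed, with the speed prescribed. In our setting this term feeds back into the speed, which creates the threshold. We know of no earlier bound on the learning time of CT-DDPG for MFC, and of no earlier critical buffer size of this kind.

**Notation.** For $L\in\mathbb N\cup\{\infty\}$, the buffer after episode $n\ge1$ is $I_n=\{i\ge1:n-L<i\le n\}$, and its size is $L_n=n\wedge L$. For a sequence $f$, we write $\mathcal A_nf$ and $\operatorname{Var}_nf$ for its mean and variance over $I_n$, and $\Delta f_n=f_{n+1}-f_n$. A matrix is Hurwitz if all its eigenvalues have negative real parts.

## 2 Metastability of Recursions with Replay

Consider the recursion in $\mathbb R^{d_z}$, with deterministic $z_1$,
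$$z_{n+1}=z_n+\frac{\eta}{L_n}\sum_{i\in I_n}\hat B_i(z_n,z_i)\,\hat R_i(z_n,z_i).\tag{2.1}$$
The first argument is the current parameter, and the second is the parameter that generated episode $i$. The residual $\hat R_i$ takes values in $\mathbb R^{d_R}$, and $\hat B_i$ is a $d_z\times d_R$ matrix. The case of interest is $d_R<d_z$.

**Assumption 2.1.** For each $M$, the pairs $(\hat B_i,\hat R_i)$ are i.i.d. random $C^1$ maps. There are smooth deterministic maps $B,R$ such that, for every ball $\mathcal O\subset\mathbb R^{2d_z}$ and every $q\in[1,\infty)$,
$$\sup_M M^{q/2}\,\mathbb E\,\|(\hat B_1,\hat R_1)-(B,R)\|_{C^1(\mathcal O)}^q<\infty .$$

Suppose $R(z^\circ,z^\circ)=0$. Evaluating at $(z^\circ,z^\circ)$, put $H_1=(\partial_1R)B$ and $H_2=(\partial_2R)B$. We call $z^\circ$ a **trap** if $H_1$ is Hurwitz and, for the operator norm of some norm on $\mathbb R^{d_R}$,
$$\int_0^\infty\|e^{tH_1}H_2\|\,dt<\tfrac13 .\tag{2.2}$$
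Then $\|H_1^{-1}H_2\|<1$, so $H=H_1+H_2$ is invertible. Near $z^\circ$, the set $\mathcal E=\{z:R(z,z)=0\}$ is therefore a manifold. Its tangent space $\mathcal T=\ker(\partial_1R+\partial_2R)$ is complementary to the range of $B(z^\circ,z^\circ)$. Let $\Pi$ be the projection onto $\mathcal T$ along that range.

**Theorem 2.1.** *Suppose Assumption 2.1 holds and $z^\circ$ is a trap. For every sufficiently small $\eta$ there are $c,C>0$ with the following property. Let $\delta=|z_1-z^\circ|$, and assume*
$$L\le c\sqrt M,\qquad \delta^2L\log(eL)\le c .$$
*Then, with probability at least $1-C/M$, for all $n\le cM$,*
$$|z_n-z^\circ-\Pi(z_1-z^\circ)|\le C\Big(\delta e^{-cn/L}+L\delta^2+\frac nM+M^{-1/4}\Big).\tag{2.3}$$

The scale $\sqrt M$ has a simple heuristic explanation. The speed $s$ along $\mathcal E$ is comparable to the variance of the data in the buffer. Fluctuations contribute $1/M$ to this variance, and the motion itself contributes $(Ls)^2$. The equation $s=1/M+(Ls)^2$ is solvable only if $4L^2\le M$.

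The next theorem shows that the term $n/M$ in (2.3) is attained.

**Theorem 2.2.** *In the setting of Theorem 2.1, let $z_1=z^\circ$. Let $\mathsf n\in\mathbb R^{d_z}$ satisfy $\mathsf n^\top B(z,z)=0$ for all $z$. Assume that, at $(z^\circ,z^\circ)$, we have $\mathbb E[\mathsf n^\top\hat B_1]=0$ and $M\,\mathbb E[\mathsf n^\top\hat B_1\hat R_1]\to\mathsf a$.*

*There is $C$ such that for every sufficiently small $\eta$ there is $c>0$ with the following property. If $0<s\le c$, $M$ is large enough and $L\le c\sqrt M$, then*
$$\mathbb P\big(|\mathsf n\cdot(z_{\lceil sM\rceil}-z^\circ)-\eta s\,\mathsf a|\le C\eta^{5/4}s\big)\ge1-C\sqrt\eta .$$

## 3 Traps in Extended MFC Problems

### 3.1 Problem formulation

**The model.** Consider functions $f(\mathsf p,\Gamma)$ of a Euclidean variable and a probability measure with moments of all orders. The *tame* functions form the smallest class that:

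- contains the smooth functions of $\mathsf p$ whose derivatives of all orders grow at most polynomially;
- is closed under substitution, $f(g_1(\mathsf p,\Gamma),\dots,g_l(\mathsf p,\Gamma),\Gamma)$;
- is closed under integration, $\int f((\mathsf p,y),\Gamma)\,\Gamma(dy)$.

The Cucker–Smale and liquidation models of [1] have tame coefficients.

Fix a time step $h$, a horizon $K$ and $\sigma>0$. In an episode generated by $\vartheta=(\vartheta^k)_{0\le k<K}$, each of $M$ agents starts from an independent sample of a fixed initial law and follows
$$a_k=F(x_k,\mu_k)\vartheta^k+\sigma Z'_k,\qquad x_{k+1}=x_k+h\,b_k(x_k,a_k,\Gamma_k)+\sqrt h\,\Sigma_k(x_k,a_k,\Gamma_k)Z_k .$$
The $Z_k,Z_k'$ are standard Gaussian vectors, all independent across agents, steps and episodes. The measures $\mu_k$ and $\Gamma_k$ are the empirical laws of $x_k$ and $(x_k,a_k)$. The rewards are $hr_k(x_k,a_k,\Gamma_k)$ and $g(x_K,\mu_K)$.

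We write $\langle\cdot\rangle$ for the average over agents. In the *mean field episode*, empirical laws are replaced by laws and $\langle\cdot\rangle$ by expectation.

**The algorithm.** The critics have weights $w^k=(\phi^k,\psi^k)$:
$$V_k=\phi^k\cdot f^V(x,\mu),\qquad \bar q_k=q^0(x,a)+\psi^k\cdot f^q(x,a,\Gamma),\qquad V_K=g .$$
For the current actor $\theta$, let $\Gamma^{\theta^k,\mu}=(\mathrm{id},F(\cdot,\mu)\theta^k)_\#\mu$ and
$$Q_k(\theta^k,\mu)=\int\bar q_k(x,a,\Gamma^{\theta^k,\mu})\,\Gamma^{\theta^k,\mu}(dx,da).$$
With the normalization $q_k=\bar q_k-Q_k$ of [1, Section 4.1], the TD error is
$$\mathrm{td}_k=hr_k+V_{k+1}(x_{k+1},\mu_{k+1})-V_k(x_k,\mu_k)-hq_k(x_k,a_k,\Gamma_k).$$
Episode $n$ is generated by $\vartheta=\theta_n$. The weights $z=(\theta,w)$ are then updated by
$$\Delta\theta^k_n=\eta\,\mathcal A_n\big[h\,\partial_{\theta^k}Q_k\big],\qquad \Delta w_n^k=\eta\,\mathcal A_n\big[\langle\nabla_{w^k}(V_k+hq_k)\,\mathrm{td}_k\rangle\big],\tag{3.1}$$
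where the brackets are evaluated with the weights $z_n$ on each stored episode.

This is Algorithm 1 of [1], Option I, with the following simplifications. The parameterizations are linear, with separate weights at each step. There is one update per episode, using the whole buffer. Terminal rewards are used directly, and there is no discount or target network. The buffer in [1] corresponds to $L=\infty$.

**Assumption 3.1.**

1. The initial law has moments of all orders, and $b_k,\Sigma_k,r_k,g,F,q^0$ are tame.
2. There is a tame vector $\Phi(x,a)\in\mathbb R^J$ such that each entry of $f^V$ and $f^q$ is an entry of $\Phi$ times a tame function of the measure. Moreover, $\Phi_1=1$ is an entry of $f^V$, and $\Phi_2,\dots,\Phi_J$ are entries of $f^q$.
3. The entries of $f^q$ include all monomials of degree one and two in the entries of
$$m(\Gamma)=\int F(x,\mu)^\top a\,\Gamma(dx,da),\qquad S(\mu)=\int (F^\top F)(x,\mu)\,\mu(dx),$$
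where $\mu$ is the first marginal of $\Gamma$.

By item 2, $\nabla_{w^k}(V_k+hq_k)=\mathsf C_k\Phi(x_k,a_k)$, where the matrix $\mathsf C_k$ depends only on $(\theta^k,\Gamma_k)$. It has rank $J$, because its rows include $e_1^\top$ and vectors of the form $h(e_j-c_je_1)^\top$ for $2\le j\le J$. Since $\mathsf C_k$ is the same for all agents, it factors out of the average in (3.1).

**Proposition 3.1.** *Under items 1 and 2 of Assumption 3.1, the algorithm has the form (2.1), with*
$$\hat B=\operatorname{diag}(I,\mathsf C_0,\dots,\mathsf C_{K-1}),\qquad \hat R=\big((h\partial_{\theta^k}Q_k)_k,\ (\langle\Phi\,\mathrm{td}_k\rangle)_k\big).$$
*Assumption 2.1 holds, with $B,R$ given by the mean field episode.*

### 3.2 Metastable policies

Call $\theta$ *nondegenerate* if, in its mean field episode, $S(\mu_k)$ and $\mathsf G_k=\int\Phi\Phi^\top d\Gamma_k$ are invertible for all $k<K$. This only asks that the local features be linearly independent on the data.

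**Theorem 3.2.** *Suppose Assumption 3.1 holds. For every nondegenerate $\theta^\circ$ there is $w^\circ$ such that $z^\circ=(\theta^\circ,w^\circ)$ is a trap. For small $\eta$ and every $\varepsilon>0$ there is $c>0$ such that, with probability $1-O(1/M)$, we have $|\theta_n-\theta^\circ|\le\varepsilon$:*

1. *for all $n\le cM$, if $L\le c\sqrt M$ and $|z_1-z^\circ|^2L\log(eL)\le c$;*
2. *for all $n\le c\sqrt M$, if $L\le\infty$ is arbitrary and $|z_1-z^\circ|\le M^{-1/3}$.*

The critics need not be able to represent the true value. For fixed $L$, item 1 covers an open set of initial weights that does not depend on $M$. The trap is built by adding to a TD solution a term that vanishes on the mean field data, so the TD errors do not reveal it.

The same obstruction is present next to the correct weights. Call $z^*=(\theta^*,w^*)$ an *exact solution* if $\theta^*$ is nondegenerate and, for every $k$:

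- $V_k+hq_k=hr_k+\mathbb E[V_{k+1}(x',\mu')]$ at all $(x,a,\Gamma)$, where $x'$ and $\mu'$ are the next state and the next law;
- $\theta^{*,k}$ maximizes $Q_k(\cdot,\mu)$ for every $\mu$, with negative definite Hessian along the mean field episode of $\theta^*$.

By dynamic programming, $\theta^*$ is then optimal in the policy class.

**Theorem 3.3.** *Suppose Assumption 3.1 holds. Every exact solution $z^*$ is a trap. Fix $L<\infty$ and a small $\eta$. For every unit vector $\mathsf v$ outside a subspace of codimension $\dim\theta$, there is $c>0$ with the following property. If $0<\delta\le c$ and $z_1=z^*+\delta\mathsf v$, then, with probability tending to one as $M\to\infty$,*
$$|\theta_n-\theta^*|\ge c\delta\qquad\text{for all }1/c\le n\le c\delta M .$$

This applies to the liquidation problem of [1, Section 5.2], with inventory $X$ and price $Y$. Subtract $\mathbb E[XY]-\frac\lambda2\mathbb E[X]^2$ from the planner's value. The Euler scheme then splits into scalar regulators for $X-\mathbb EX$ and $\mathbb EX$. In the notation of [1], they are strictly convex when $\lambda h<2c$ and $\lambda\le2C$, as in the experiments there. An exact solution exists for $F=(X-\mathbb EX,\mathbb EX)$ once the critics contain the quadratic polynomials in their local variables and the means of these variables.

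Finally, we identify the rate at which the critic learns. Let $\alpha^k$ be the block of $\psi^k$ that multiplies $m(\Gamma)$. In the mean field episode, with weights $z^\circ$, put
$$\mathsf d_k=\partial_{\vartheta^k}\mathbb E[\mathrm{td}_k]\big|_{\vartheta=\theta^\circ}.$$
This is the critic's error in predicting the effect of a collective deviation at step $k$.

**Theorem 3.4.** *Suppose Assumption 3.1 holds and $z_1=z^\circ$ is a trap. With $C,\eta,s,L,M$ quantified as in Theorem 2.2,*
$$\mathbb P\big(|\alpha^k_{\lceil sM\rceil}-\alpha_1^k-\eta s\,h\sigma^2\mathsf d_k|\le C\eta^{5/4}s\big)\ge1-C\sqrt\eta .$$

If some $\mathsf d_k\neq0$ and $\eta$ is small, Theorems 2.1 and 3.4 together show that, with probability $1-O(\sqrt\eta)$, the weights leave a small ball around $z^\circ$ after exactly order $M$ episodes.

## 4 The Critical Buffer Size

Take $K=h=1$, no state, $g=0$, $F=1$ and
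$$r(a,\Gamma)=-\tfrac12a^2+\lambda\,m(\Gamma).$$
Each trader pays a temporary impact cost, and the mean trade moves the price of a unit position. The Nash equilibrium is $\theta=0$, and the social optimum is $\theta=\lambda$.

Let $V=v$ and $\bar q=-\frac12a^2+\psi\,m(\Gamma)$, so that the weight $\psi$ is the measure derivative. Start from $\theta_1=v_1=\psi_1=0$. Proposition 3.1 applies with $\Phi=1$. At the origin, $H_1=-I$ and the only nonzero entry of $H_2$ equals $\lambda$. The origin is therefore a trap for $0<\lambda<1/3$.

**Theorem 4.1.** *Fix $\eta\in(0,1]$, $\sigma>0$ and $0<\varepsilon<\lambda\le1/4$. Let $L/\sqrt M\to\ell\in(0,\infty]$ as $M\to\infty$, and put*
$$\tau=\min\{n:\theta_n\ge\lambda-\varepsilon\},\qquad \ell_c=\frac{\sqrt3}{\eta\lambda\sigma}.$$

1. *If $\ell<\ell_c$, then, in probability,*
$$\frac\tau M\to\frac1{2\eta\sigma^2}\int_\varepsilon^\lambda\Bigg(1+\sqrt{1-\Big(\frac{x\ell}{\lambda\ell_c}\Big)^2}\Bigg)\frac{dx}x .$$
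2. *If $\ell>\ell_c$, the solution of*
$$\Theta'(t)=\eta\lambda\big(\sigma^2+\operatorname{Var}_{[(t-\ell)_+,\,t]}\Theta\big),\qquad\Theta(0)=0,\tag{4.1}$$
*blows up at a finite time $t_*$, and $\tau/\sqrt M\to t_*$ in probability. The variance is taken under the uniform law on the interval.*

Below the threshold, enlarging the buffer can at most halve the learning time. Above it, $t_*$ does not depend on $\varepsilon$, so the whole passage from the equilibrium to the optimum takes $o(\sqrt M)$ episodes. In particular, neither the horizon $M$ nor the buffer size $\sqrt M$ in Theorem 2.1 can be improved in order.

In this model, exploration enters (3.1) only through the mean action. If all agents share one perturbation, the recursion is that of $M=1$, and the dependence on the population size disappears.

## 5 Proofs

### 5.1 Proofs of technical results

In Lemmas 5.1 and 5.2, $z^\circ$ is a trap and $\mathbb R^{d_R}$ carries the norm from (2.2). Their constants $C$ and $O(\cdot)$ do not depend on $\eta,L,M,n$. Put
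$$\mathsf T=I+\eta H_1,\qquad(\mathcal Sf)_n=\eta\sum_{j<n}\mathsf T^{n-1-j}f_j,\qquad\|f\|_{n,\nu}^2=\sum_{j\le n}e^{-2\nu(n-j)/L}|f_j|^2 .$$
Hardy's inequality for $j\le L$ and Young's inequality for $j>L$ show that $\mathcal A$ has norm at most $\sqrt5$ on $\ell^2$. Comparing the weights within a buffer gives
$$\|\mathcal Af\|_{n,\nu}\le\sqrt5\,e^\nu\|f\|_{n,\nu}.\tag{5.1}$$

**Lemma 5.1.** *For small $\eta$ there is $\nu_0=\nu_0(\eta)\in(0,1)$ with the following property. If $y_{j+1}=\mathsf Ty_j+\eta H_2\mathcal A_jy+\eta f_j$ for $j<n$, then, for $\nu\in\{0,\nu_0\}$,*
$$\|y\|_{n,\nu}\le C\big(\eta^{-1/2}e^{-\nu n/L}|y_1|+\|\mathcal Sf\|_{n,\nu}\big),\qquad\|\mathcal Sf\|_{n,\nu}\le C\|f\|_{n-1,\nu}.$$

*Proof.* Since $H_1$ is Hurwitz, $\|\mathsf T^j\|\le Ce^{-c_0\eta j}$ for some $c_0>0$ and all small $\eta$. By dominated convergence and (2.2), $\eta\sum_j\|\mathsf T^jH_2\|<1/3$ for small $\eta$. As $\sqrt5/3<3/4$, we can choose $\nu_0\le c_0\eta/2$ with
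$$\sqrt5\,e^{\nu_0}\,\eta\sum_{j\ge0}e^{\nu_0(j+1)}\|\mathsf T^jH_2\|\le\tfrac34 .$$
Now $y_j=\mathsf T^{j-1}y_1+(\mathcal SH_2\mathcal Ay)_j+(\mathcal Sf)_j$. By Young's inequality and (5.1), the middle term has norm at most $\frac34\|y\|_{n,\nu}$ and can be absorbed. The first term is bounded by summing a geometric series. The bound on $\mathcal Sf$ is Young's inequality again. ∎

Parameterize $\mathcal E$ by $\pi(u)=z^\circ+u+O(|u|^2)$ for $u\in\mathcal T$. Then
$$z=\pi(u)+B(\pi(u),\pi(u))\,y$$
defines smooth coordinates $(u,y)$ near $z^\circ$. On $\mathcal E$ they satisfy $(\partial_zu)B=0$ and $(\partial_zy)B=I$. At $z^\circ$, $\partial_zu=\Pi$.

Let $(u_n,y_n)$ be the coordinates of $z_n$. Let $\xi_i$ be the $C^1$ distance between $(\hat B_i,\hat R_i)$ and $(B,R)$ on a fixed ball around $(z^\circ,z^\circ)$. Define
$$\varsigma_i=\hat R_i(z^\circ,z^\circ),\qquad D_n=\sum_{j\in I_n,\,j<n}|\Delta u_j|,\qquad\rho_{n,i}=|y_n|+|y_i|+D_n+\xi_i .$$

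**Lemma 5.2.** *Let $r$ be small, and assume $|z_j-z^\circ|\le r$ and $\xi_j\le r$ for $j\le n$. Then, uniformly in $r$ and $i\in I_n$,*
$$\hat R_i(z_n,z_i)=\varsigma_i+H_1y_n+H_2y_i+O(D_n+r\rho_{n,i}),\tag{5.2}$$
$$y_{n+1}=\mathsf Ty_n+\eta H_2\mathcal A_ny+\eta\mathcal A_n\varsigma+\eta\,O(D_n+r\mathcal A_n\rho_{n,\cdot}),\tag{5.3}$$
$$|\Delta u_n|\le C\eta\,\mathcal A_n[\rho_{n,\cdot}^2].\tag{5.4}$$

*Proof.* Put $\bar z=\pi(u_n)$ and $\bar B=B(\bar z,\bar z)$. Then $R(\bar z,\bar z)=0$, $z_n-\bar z=\bar By_n$ and $z_i-\bar z=\bar By_i+O(D_n)$. Expand $R$ at $(\bar z,\bar z)$, and use $(\hat R_i-R)(z_n,z_i)=\varsigma_i+O(r\xi_i)$. This gives (5.2).

Both $\hat R_i(z_n,z_i)$ and $\hat B_i(z_n,z_i)-\bar B$ are $O(r\wedge\rho_{n,i})$. Hence
$$\Delta z_n=\eta\bar B\,\mathcal A_n\hat R+\eta\,O\big(\mathcal A_n[(r\wedge\rho_{n,\cdot})^2]\big).$$
On the segment $[z_n,z_{n+1}]$, the derivatives of $u$ and $y$ differ from their values at $\bar z$ by $O(\mathcal A_n[r\wedge\rho_{n,\cdot}])$. Therefore $\Delta u_n$ and $\Delta y_n-\eta\mathcal A_n\hat R$ are both $\eta\,O(\mathcal A_n[(r\wedge\rho_{n,\cdot})^2])$. This gives (5.4) and, with (5.2), also (5.3). ∎

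**Lemma 5.3.** *Let $f$ be tame. Let $\Lambda$ have moments of all orders, and let $\hat\Lambda$ be the empirical measure of $M$ independent samples of $\Lambda$. Then $\partial_{\mathsf p}f$ is tame and, for some $l$, the variable*
$$\mathsf e_f=\sup_{\mathsf p}(1+|\mathsf p|)^{-l}|f(\mathsf p,\hat\Lambda)-f(\mathsf p,\Lambda)|$$
*is $O(M^{-1/2})$ in every $L^q$ with $q<\infty$.*

*Proof.* We argue by induction on the construction of $f$. The chain rule and differentiation under the integral show that the derivatives are tame, and that they grow polynomially for each fixed measure.

For a substitution $f(g(\mathsf p,\hat\Lambda),\hat\Lambda)$, first replace the outer measure by $\Lambda$, at cost $\mathsf e_f(1+|g(\mathsf p,\hat\Lambda)|)^l$. Then replace the inner one using the mean value theorem. Hölder's inequality gives the claim.

For an integration, the difference equals
$$\int\big[f((\mathsf p,\omega),\hat\Lambda)-f((\mathsf p,\omega),\Lambda)\big]\hat\Lambda(d\omega)+\Xi(\mathsf p),\qquad\Xi(\mathsf p)=\int f((\mathsf p,\omega),\Lambda)(\hat\Lambda-\Lambda)(d\omega).$$
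The first term is at most $\mathsf e_f(1+|\mathsf p|)^l\int(1+|\omega|)^ld\hat\Lambda$. The second is a centered i.i.d. average. By the Marcinkiewicz–Zygmund inequality,
$$\|\Xi(\mathsf p)\|_{L^q}+\|\nabla\Xi(\mathsf p)\|_{L^q}\le C_q(1+|\mathsf p|)^{l'}M^{-1/2},$$
with $l'$ independent of $q$. To conclude, apply the embedding $W^{1,q}\subset L^\infty$, for $q>\dim\mathsf p$, to $(1+|\mathsf p|^2)^{-(l'+1)/2}\Xi$. ∎

### 5.2 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* We may assume that $M$ is large. In this proof, constants may depend on $\eta$. Put $\kappa=\delta^2+M^{-3/4}$ and $\|\cdot\|_j=\|\cdot\|_{j,\nu_0}$.

*Step 1: the noise.* Let $C_1=1+\sup_MM\mathbb E\xi_1^2$. Let $\mathcal G$ be the event that
$$\sum_{j\in I}\xi_j^2\le C_1|I|/M+M^{-3/4}\quad\text{for every interval }I\subset[1,M].$$
By the Marcinkiewicz–Zygmund and Markov inequalities, this fails for a given $I$ with probability at most $C_q|I|^{q/2}(|I|+M^{1/4})^{-q}\le C_qM^{-q/8}$. Taking $q=24$ gives $\mathbb P(\mathcal G)\ge1-C/M$.

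We work on $\mathcal G$. There $\max_{j\le M}\xi_j=o(1)$. Splitting into blocks of length $L$ also gives $\|\xi\|_j^2\le C(L_j/M+M^{-3/4})$.

*Step 2: the normal coordinate.* We prove by induction on $n\le cM$ that $|z_j-z^\circ|\le r$ and $D_j\le d$ for $j\le n$. Here $r$ is a small constant, and $d$ is chosen in Step 3. Assume these bounds for $n$.

Apply Lemma 5.1 to (5.3), and absorb the term $Cr\|y\|$. For $j\le n+1$ and $\nu\in\{0,\nu_0\}$,
$$\|y\|_{j,\nu}^2\le C\big(e^{-2\nu j/L}\delta^2+\|\xi\|_{j-1,\nu}^2+\|D\|_{j-1,\nu}^2\big).\tag{5.5}$$
By (5.4), for $j\le n$,
$$|\Delta u_j|\le C\Big(|y_j|^2+D_j^2+\frac{\|y\|_j^2+\|\xi\|_j^2}{L_j}\Big).\tag{5.6}$$

*Step 3: motion within one buffer.* Since $\|D\|_j^2\le CL_jd^2$, estimate (5.5) yields
$$\|y\|_j^2+\|\xi\|_j^2\le C\big(\kappa+L_j/M+L_jd^2\big).\tag{5.7}$$
Sum (5.6) over $I_n$, using $\sum_{j\in I_n}1/L_j\le\log(eL)$. We obtain
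$$D_{n+1}\le C_2\big(\kappa\log(eL)+L/M+Ld^2\big).$$
Choose $d=2C_2(\kappa\log(eL)+L/M)$. The hypotheses give $Ld\le Cc+o(1)$. For small $c$ we thus have $C_2Ld\le1/2$, and hence $D_{n+1}\le d$.

*Step 4: total motion.* Let $U_n=\sum_{j\le n}|\Delta u_j|$. By (5.5) with $\nu=0$,
$$\sum_{j\le n}(|y_j|^2+\xi_j^2)\le C\Big(\kappa+\frac nM+\sum_{j\le n}D_j^2\Big).$$
The fractions in (5.6) with $j>L$ sum to at most a constant times the left side. On $[1,L]$ the sequence $D$ is nondecreasing. So by (5.5), each fraction with $j\le L$ is at most $C(\kappa/j+1/M+D_j^2)$. Finally, $\sum_{j\le n}D_j^2\le dL\,U_n$, which can be absorbed. Therefore
$$U_n\le C\big(\kappa\log(eL)+n/M\big).\tag{5.8}$$
Since $\sqrt L\,d\le C(L\delta^2+M^{-1/4})$, estimate (5.5) also gives
$$|y_{n+1}|\le C\big(\delta e^{-\nu_0n/L}+L\delta^2+M^{-1/4}\big).$$
For small $c$, these two bounds imply $|z_{n+1}-z^\circ|\le r$, which closes the induction. They also imply (2.3), because $z_n=\pi(u_1)+O(U_{n-1}+|y_n|)$ and $\pi(u_1)=z^\circ+\Pi(z_1-z^\circ)+O(\delta^2)$. ∎

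*Proof of Theorem 2.2.* Here $C$ does not depend on $\eta$ or $s$, and $o(1)$ refers to $M\to\infty$. Put $N=\lceil sM\rceil-1$ and $\|\cdot\|=\|\cdot\|_{N,0}$, and work on $\mathcal G$.

By (2.3) and (5.8), we can choose $c=c(\eta)$ so small that, for large $M$, Lemma 5.2 applies up to time $N$ with $r=\eta$, and $\|D\|^2\le dL\,U_N\le\eta s$. We have $\|\xi\|^2\le Cs$, so Lemma 5.1 gives $\|y\|^2\le Cs$.

Set $\tilde\varsigma_i=\varsigma_i-\mathbb E\varsigma_1$ and $\tilde y_i=y_i+H^{-1}\mathbb E\varsigma_1$. Both shifts are $O(M^{-1/2})$. Equations (5.2) and (5.3) remain true, with the same remainders, when $y,\varsigma$ are replaced by $\tilde y,\tilde\varsigma$.

Write $(\mathcal{SA}\tilde\varsigma)_n=\sum_i\mathsf K_{n,i}\tilde\varsigma_i$. The adjoint form of (5.1) gives
$$\sum_i\|\mathsf K_{n,i}\|^2\le5\eta^2\sum_j\|\mathsf T^j\|^2\le C\eta .$$
By independence, $\mathbb E\|\mathcal{SA}\tilde\varsigma\|^2\le C\eta s$. By Markov's inequality and Lemma 5.1, $\|\tilde y\|^2\le C\sqrt\eta\,s$ outside an event of probability $C\sqrt\eta$.

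For any sequence $f$ we have $\sum_{n\le N}\mathcal A_nf=\sum_{i\le N}\omega_if_i$, with deterministic weights $\omega_i$. They satisfy $\sum_i\omega_i=N$ and $\omega_i\le\log(eL)$, and $\omega_i\le1$ for $i\ge L$. By (5.7), $\log(eL)\sum_{i\le L}(|y_i|^2+|\tilde y_i|^2+\xi_i^2)=o(1)$. Hence, with $\tilde\rho_{n,i}=|\tilde y_n|+|\tilde y_i|+D_n+\eta\rho_{n,i}$ and for large $M$,
$$\sum_{n\le N}\mathcal A_n[\rho_{n,\cdot}^2]\le Cs,\qquad\sum_{n\le N}\mathcal A_n[\tilde\rho_{n,\cdot}^2]\le C\sqrt\eta\,s .$$

Let $\chi_i=\mathsf n^\top\hat B_i(z^\circ,z^\circ)$. Since $\mathsf n^\top B$ vanishes on the diagonal,
$$\mathsf n^\top\hat B_i(z_n,z_i)=\chi_i+O(|z_n-z_i|+\eta\xi_i)=\chi_i+O(\tilde\rho_{n,i}).$$
By (5.2), $\hat R_i(z_n,z_i)=\tilde\varsigma_i+O(\tilde\rho_{n,i})$. Both $\chi_i$ and $\hat R_i(z_n,z_i)$ are $O(\rho_{n,i})$. The Cauchy–Schwarz inequality now gives
$$\mathsf n\cdot(z_{N+1}-z^\circ)=\eta\sum_{i\le N}\omega_i\chi_i\tilde\varsigma_i+O(\eta^{5/4}s).$$
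The mean of the sum is $N\,\mathbb E[\chi_1\varsigma_1]\to s\mathsf a$. Its variance is at most $CN\log(eL)/M^2\to0$. ∎

### 5.3 Proofs of the results in Section 3

*Proof of Proposition 3.1.* The factorization was shown before the statement. Let $\omega$ collect the initial state and the Gaussian variables of one agent. Let $\Lambda$ be its law and $\hat\Lambda$ its empirical measure over the agents.

If $f$ and $X$ are tame, so is $f(\mathsf p,X(\mathsf p',\cdot,\Lambda)_\#\Lambda)$, by induction on the construction of $f$. Induction on $k$ then shows that $x_k,a_k$ are tame functions of $(\vartheta,\omega,\hat\Lambda)$. Thus $\hat B,\hat R$ are tame functions of the two parameters and $\hat\Lambda$, and their values at $\Lambda$ are $B,R$. Apply Lemma 5.3 to these functions and their first derivatives. ∎

*Proof of Theorem 3.2.* Write $G_k=h\partial_{\theta^k}Q_k$ and $R_k=\mathbb E[\Phi\,\mathrm{td}_k]$ for the blocks of $R$. They are affine in $w$, and depend on the generating parameter only through $\vartheta$. The matrix $B$ does not depend on $w$.

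*Step 1: the TD equations.* Take $\theta=\vartheta=\theta^\circ$. The block $R_k$ involves only $w^k$ and $w^{k+1}$, and $\partial_{w^k}R_k=-\mathsf G_k\mathsf C_k^\top$ is onto. We can therefore solve $R_k=0$ backward in $k$.

*Step 2: an invisible correction.* Let $S_k$ be the value of $S(\mu_k)$ under $\theta^\circ$. Define
$$\Upsilon_k(\Gamma)=S_k^{-1}\big(m(\Gamma)-S(\mu)\theta^{\circ,k}\big).$$
Add $h^{-1}(\mathsf b_k\cdot\Upsilon_k-\frac A2|\Upsilon_k|^2)$ to $\bar q_k$, as item 3 of Assumption 3.1 permits. In the mean field episode generated by $\vartheta$,
$$\Upsilon_k(\Gamma_k)=S_k^{-1}S(\mu_k)(\vartheta^k-\theta^{\circ,k}),\qquad\Upsilon_k(\Gamma^{\theta^k,\mu_k})=S_k^{-1}S(\mu_k)(\theta^k-\theta^{\circ,k}).\tag{5.9}$$
At $\theta=\vartheta=\theta^\circ$, the TD errors are thus unchanged, while $G_k$ increases by $\mathsf b_k$. Choose $\mathsf b_k$ so that $G_k=0$. Then $R(z^\circ,z^\circ)=0$ for every $A$.

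*Step 3: stability.* By (5.9), the only effect of $A$ on the first derivatives of $R$ at this point is to add $-AI$ to $\partial_{\theta^k}G_k$. The normalization $q_k=\bar q_k-Q_k$ gives $\partial_{\theta^k}R_k=\mathbb E[\Phi]\,G_k^\top=0$. In actor and critic blocks,
$$H_1=\begin{pmatrix}W_1-AI&W_2\\0&W_3\end{pmatrix},\qquad H_2=\begin{pmatrix}W_4&0\\W_5&0\end{pmatrix},\tag{5.10}$$
where the $W_j$ do not depend on $A$. The matrix $W_3$ is block triangular, with diagonal blocks $-\mathsf G_k\mathsf C_k^\top\mathsf C_k$. Each is minus a product of two positive definite matrices, so $W_3$ is Hurwitz. Hence $H_1$ is Hurwitz for large $A$.

Only the first block column of $e^{tH_1}H_2$ is nonzero. Its entries are
$$e^{t(W_1-AI)}W_4+\int_0^te^{(t-s)(W_1-AI)}W_2e^{sW_3}W_5\,ds\qquad\text{and}\qquad e^{tW_3}W_5 .$$
Their $L^1(dt)$ norms are $O(1/A)$ and $O(1)$. For the norm $|y^{\rm actor}|+A^{-1/2}|y^{\rm critic}|$, the integral in (2.2) is therefore $O(A^{-1/2})$. So $z^\circ$ is a trap for large $A$.

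Item 1 follows from Theorem 2.1 after decreasing $c$. For item 2, apply item 1 with buffer size $L\wedge\lfloor c\sqrt M\rfloor$. This does not change the first $\lfloor c\sqrt M\rfloor$ iterates. ∎

*Proof of Theorem 3.3.* For an exact solution, $R(z^*,z')=0$ for all $z'$, so $H_2=0$. The matrix $H_1$ is triangular as in (5.10), with actor block $\operatorname{diag}(h\partial^2_{\theta^k}Q_k)$. Hence $z^*$ is a trap.

By Step 1 above, $\partial_w(R_k)_k$ is onto. The directions $\mathsf b_k$ of Step 2 lie in its kernel and move $(G_k)_k$ arbitrarily. Thus $\partial_wR$ is onto, and every actor direction is the $\theta$-component of a vector in $\mathcal T$. It follows that the kernel of $\mathsf v\mapsto(\Pi\mathsf v)_\theta$ has codimension $\dim\theta$.

Take $\mathsf v$ outside this kernel, $c$ small and $M$ large. Then the right side of (2.3) is at most $\frac\delta2|(\Pi\mathsf v)_\theta|$ throughout the stated range of $n$. ∎

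*Proof of Theorem 3.4.* We have
$$\nabla_{\alpha^k}(V_k+hq_k)=hS(\mu_k)(\vartheta^k-\theta^k)+h\sigma\langle F^\top Z'_k\rangle .$$
For $\vartheta=\theta$, this vanishes in the mean field episode and is centered for finite $M$.

With the weights fixed, $\langle\mathrm{td}_k\rangle$ depends on $\vartheta^k$ and on the $Z_k'$ only through the $M$ actions at step $k$. Gaussian integration by parts therefore gives
$$M\,\mathbb E\big[h\sigma\langle F^\top Z_k'\rangle\langle\mathrm{td}_k\rangle\big]=h\sigma^2\,\mathbb E\big[\partial_{\vartheta^k}\langle\mathrm{td}_k\rangle\big].$$
By Proposition 3.1, the right side converges to $h\sigma^2\mathsf d_k$. Apply Theorem 2.2 to each coordinate of $\alpha^k$. ∎

### 5.4 Proof of Theorem 4.1

The mean action in episode $i$ is $m_i=\theta_i+\zeta_i$, where the $\zeta_i$ are i.i.d. $N(0,\sigma^2/M)$. Put
$$e_n=\lambda-\psi_n,\quad\beta_n=\mathcal A_nm-\theta_n,\quad p_n=\eta e_n\operatorname{Var}_nm,\quad P_n=\sum_{j<n}p_j,\quad\Psi_n=e_n\mathcal A_nm+\psi_n\theta_n-\tfrac12\theta_n^2 .$$
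The TD error on episode $i$ is $e_nm_i+\psi_n\theta_n-\frac12\theta_n^2-v_n$. Hence (3.1) reads
$$\Delta\theta_n=\eta(\psi_n-\theta_n),\qquad\Delta v_n=\eta(\Psi_n-v_n),\qquad\Delta\psi_n=p_n+\beta_n\Delta v_n .\tag{5.11}$$
We have $\Delta\theta_1=0$ and $\Delta v_1=\eta\lambda\zeta_1$. Taking differences gives
$$\begin{aligned}\Delta\theta_{n+1}&=(1-\eta)\Delta\theta_n+\eta\Delta\psi_n,\qquad\Delta v_{n+1}=(1-\eta)\Delta v_n+\eta\Delta\Psi_n,\\ \Delta\Psi_n&=e_n\Delta(\mathcal Am)_n-\beta_{n+1}\Delta\psi_n+\big(\psi_n-\tfrac12(\theta_n+\theta_{n+1})\big)\Delta\theta_n .\end{aligned}\tag{5.12}$$

Moreover, $\Delta(\mathcal A\theta)_j=\sum_{i\in I_j}c_{j,i}\Delta\theta_i$, with $c_{j,i}=i/(j(j+1))$ for $j<L$ and $c_{j,i}=1/L$ for $j\ge L$. The row and column sums are at most one. So the maps $\Delta\psi\mapsto\Delta\theta\mapsto\Delta(\mathcal A\theta)$ do not increase the $\ell^1$ or $\ell^\infty$ norm on any initial interval.

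Let $n_0=\lceil M^{1/8}\rceil$. By Gaussian and chi-square tail bounds, the following holds with probability tending to one, for all intervals $I\subset[1,M^2]$:
$$\Big|\sum_{I}\zeta_i\Big|\le\sqrt{|I|/M}\,\log M,\qquad\text{and}\qquad\Big|\frac M{|I|}\sum_I\zeta_i^2-\sigma^2\Big|\le\frac1{\log M}\ \text{ if }|I|\ge n_0 .\tag{5.13}$$
We work on this event. In particular, $|\Delta(\mathcal A\zeta)_j|\le2M^{-1/2}\log M/L_j$.

**Lemma 5.4.** *Fix $A\ge1$. Assume $\sqrt M/A\le L\le A\sqrt M$ and $n_0\le N\le AM$, and assume $M|p_j|\le A$ for $n_0\le j<N$. Then, uniformly on $[1,N]$:*

- *$\theta_n-P_n=o(1)$, and $P_n=o(M^{-1/2})$ for $n\le n_0$;*
- *$\theta-P$ varies by $o(M^{-1/2})$ over any $A\sqrt M$ consecutive indices;*
- *for $n\ge n_0$,*
$$Mp_n=\eta(\lambda-P_n)\big(\sigma^2+M\operatorname{Var}_nP\big)+o(1).\tag{5.14}$$

*Proof.* Let $\gamma=M^{-1}\log^3M$ and $b_n=M^{-1/2}\log M+\gamma L_n$. We show by induction on $n\le N$ that $|\Delta\psi_j|\le\gamma$ for $j<n$ and $|e_j|\le A^2+1$ for $j\le n$.

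Assume this for some $n<N$. For $j\le n$ we then have $|\Delta\theta_j|\le\gamma$, $|\psi_j-\theta_j|\le\gamma/\eta$ and $|\beta_j|\le b_n$. By (5.12), $|\Delta\Psi_j|\le Cb_n/L_j$ for $j<n$. Since $L_n\le(n-j+1)L_j$, it follows that $|\Delta v_n|\le Cb_n/L_n$. Hence
$$|\Delta\psi_n-p_n|\le C\Big(\frac{\log^2M}{ML_n}+\gamma^2L\Big).$$
These errors sum to $o(1)$ over $[1,AM]$, and to $o(M^{-1/2})$ over any $A\sqrt M$ consecutive indices. For $n<n_0$ we have $|p_n|\le Cb_n^2\le CM^{-1}\log^2M$, and otherwise $|p_n|\le A/M$. This closes the induction and proves the first two claims.

For $n\ge n_0$, (5.13) gives $M\operatorname{Var}_n\zeta=\sigma^2+o(1)$. Summation by parts bounds the covariance of $\theta$ and $\zeta$ over $I_n$ by $2\gamma\sqrt{L/M}\log M=o(1/M)$. Finally, $P$ varies by $O(M^{-1/2})$ over $I_n$, so $M\operatorname{Var}_n\theta=M\operatorname{Var}_nP+o(1)$. This proves (5.14). ∎

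*Proof of Theorem 4.1(1).* For $x\in(0,\lambda]$, the map $f_x(s)=\eta x(\sigma^2+\ell^2s^2/12)$ has two fixed points. The smaller one is
$$s_-(x)=\frac{2\eta\sigma^2x}{1+\sqrt{1-(x\ell/(\lambda\ell_c))^2}} .$$
Choose $\bar s$ slightly above $s_-(\lambda)$, so that $f_\lambda(\bar s)<\bar s$ and $f_\lambda'(\bar s)<1$. Let $N$ be the first $n$ with $P_n\ge\lambda-\varepsilon/2$. We use the identity
$$\operatorname{Var}_nP=L_n^{-2}\sum_{i<i'\text{ in }I_n}\Big(\sum_{i\le j<i'}p_j\Big)^2 .\tag{5.15}$$
For constant increments $p$, it equals $p^2(L_n^2-1)/12$.

Take $A$ large. Induction with (5.14) and (5.15) gives $\eta\varepsilon\sigma^2/4\le Mp_n\le\bar s$ for $n_0\le n<N\wedge AM$. The lower bound forces $N<AM$.

Let $\epsilon_n=|Mp_n-s_-(\lambda-P_n)|$. The sequence $P$ varies by $o(1)$ over a buffer. So (5.14) and (5.15) give
$$\epsilon_n\le f'_\lambda(\bar s)\max_{n-L\le j<n}\epsilon_j+o(1),\qquad n_0+L\le n<N .$$
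Iterating, $\epsilon_n=o(1)$ uniformly for $M^{3/4}\le n<N$. Summing $1/M=p_j/(Mp_j)$ now yields
$$\frac nM=\int_{\lambda-P_n}^\lambda\frac{dx}{s_-(x)}+o(1),\qquad n\le N .$$
Since $\theta_n=P_n+o(1)$, we have $\tau\le N$ and $P_\tau\to\lambda-\varepsilon$. ∎

*Proof of Theorem 4.1(2).*

*Step 1: blow-up.* The variance is Lipschitz on bounded sets for the supremum norm. Thus (4.1) has a unique maximal solution on some interval $[0,t_*)$. It is increasing, and tends to infinity at $t_*$ if $t_*<\infty$.

Suppose $t_*=\infty$. If $s=\liminf_{t\to\infty}\Theta'(t)$ were finite, it would be positive and satisfy $s\ge\eta\lambda(\sigma^2+\ell^2s^2/12)$. This is impossible for $\ell_c<\ell\le\infty$. Hence $\Theta'\to\infty$.

Take $t_0$ large, and put $\varpi=\ell\wedge t_0$ and $X=\Theta(t_0+\varpi/4)-\Theta(t_0)$. Let $s_j$ be the time at which $\Theta-\Theta(t_0)$ reaches $2^jX$. For $s_j\le t\le t_0+\varpi/2$, the window has length at most $2\varpi$ and contains $[t_0-\varpi/2,t_0]$ and $[s_j,t]$. The variance is therefore at least $4^jX^2(t-s_j)/(8\varpi)$.

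It follows that $s_{j+1}-s_j\le C\sqrt{\varpi/(2^jX)}$, as long as these bounds keep us below $t_0+\varpi/2$. For large $t_0$ they sum to less than $\varpi/4$. So $\Theta$ is unbounded on a bounded interval, a contradiction.

*Step 2: convergence before $t_*$.* Fix $t_1<t_*$. If $\ell=\infty$, we may replace $L$ by $\lceil t_1\sqrt M\rceil+1$ in this step. Apply Lemma 5.4 with a large $A>1+\max_{[0,t_1]}\Theta'$, up to the earlier of $\lceil t_1\sqrt M\rceil$ and the first $n\ge n_0$ with $M|p_n|>A$.

On this range, (5.14) is an Euler scheme for (4.1), with mesh $M^{-1/2}$ and consistency error $o(1)$. Gronwall's inequality gives $\sqrt MP_n-\Theta(n/\sqrt M)\to0$ uniformly. Then (5.14) gives $Mp_n-\Theta'(n/\sqrt M)\to0$ for $n\ge n_0$, so the bound $A$ is never exceeded. Consequently,
$$\max_{n\le\lceil t_1\sqrt M\rceil}\Big(|\sqrt M\theta_n-\Theta(n/\sqrt M)|+|\sqrt MP_n-\Theta(n/\sqrt M)|\Big)\to0 .\tag{5.16}$$
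In particular, $\tau>t_1\sqrt M$ for large $M$.

*Step 3: comparison beyond $t_*$.* Now put $\varpi=(\ell\wedge t_*)/4$. Take a small $\iota\in(0,\varpi)$, then $t_1\in(t_*-\iota,t_*)$, and set $n_*=\lfloor(t_*+\iota)\sqrt M\rfloor$. Suppose $\tau>n_*$. We claim that, for $n\le n_*$,
$$-\lambda/10\le\psi_n\le\lambda-\varepsilon/2,\qquad\psi_n\ge P_n/2-2M^{-3/4}.\tag{5.17}$$

Assume this up to time $n$. Then $p_j\ge0$ for $j\le n$. Each $\theta_j$ with $j\le n+1$ is a convex combination of $\psi_1,\dots,\psi_n$. Since $\lambda\le1/4$, the quantities $e_j$, $|\beta_j|$ and $|\psi_j-\frac12(\theta_j+\theta_{j+1})|$ are at most $0.3$ for $j\le n$.

Let $\|\cdot\|_q$ be the $\ell^q$ norm over $j\le n$. By (5.12) and the norm bounds following it,
$$\|\Delta v\|_q\le0.9\|\Delta\psi\|_q+CM^{-1/2}\log^2M,\qquad q\in\{1,\infty\}.$$
Also $\|\beta\|_\infty\le\min\{0.3,\ \|\Delta\psi\|_1+M^{-1/2}\log M\}$. So (5.11) gives
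$$\|\Delta\psi-p\|_1\le0.28\|\Delta\psi\|_1+M^{-3/4},\qquad\|\Delta\psi\|_\infty\le2\|p\|_\infty+o(1).$$
The first inequality implies $\|\Delta\psi-p\|_1\le P_{n+1}/2+2M^{-3/4}$. This proves both lower bounds in (5.17) at time $n+1$.

By (5.16), $m_i=o(1)$ for $i\le t_1\sqrt M$. The later episodes make up a fraction at most $C\iota$ of any buffer up to time $n_*$. Hence $\|p\|_\infty\le C\iota+o(1)$, with $C$ independent of $\iota$ and $t_1$. For small $\iota$,
$$\psi_{n+1}=\theta_n+\eta^{-1}\Delta\theta_n+\Delta\psi_n\le\lambda-\varepsilon+C\iota+o(1)\le\lambda-\varepsilon/2 .$$
This proves (5.17).

*Step 4: the jump.* Let $X=\sqrt MP_{\lceil t_1\sqrt M\rceil}=\Theta(t_1)+o(1)$. Let $s_j$ be the first $n\ge t_1\sqrt M$ with $\sqrt MP_n\ge2^jX$.

Between times $s_0$ and $n_*$, the buffer contains the block
$$I=[(t_*-2\varpi)\sqrt M,\ (t_*-\varpi)\sqrt M].$$
On this block $\sqrt M\theta_i\le C_0$, with $C_0$ independent of $t_1$. On the other hand, (5.11) and (5.17) give $\sqrt M\theta_i\ge2^jX/3$ for $s_j+n_0\le i\le n_*$.

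Choose $t_1$ with $\Theta(t_1)>12C_0$. Let $s_j+2n_0\le n\le n_*$ and $I'=[s_j+n_0,n]$. By (5.13), the means of $m$ over $I'$ and $I$ differ by at least $2^jX/(4\sqrt M)$. Therefore
$$p_n\ge\frac{\eta\varepsilon}2\cdot\frac{|I||I'|}{L_n^2}\cdot\frac{4^jX^2}{16M}\ge c\,4^jX^2(n-s_j)M^{-3/2},$$
with $c>0$ independent of $j$, $t_1$ and $M$. Summing over $n$ gives
$$s_{j+1}-s_j\le5n_0+C\sqrt{M/(2^jX)},$$
as long as these bounds keep us below $n_*$.

Their sum over $j\le\log_2M$ is at most $C\sqrt{M/X}+o(\sqrt M)$. This is less than $\iota\sqrt M/2$ when $t_1$ is close to $t_*$. Hence $P_{n_*}\ge X\sqrt M/2$, whereas (5.17) gives $P_{n_*}\le2\lambda+o(1)$.

This contradiction shows that $\tau\le n_*$ for large $M$. Together with Step 2, and since $\iota$ is arbitrarily small, we obtain $\tau/\sqrt M\to t_*$. ∎
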